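# Explaining Policy Spaces with Few Planner Calls: Nearly Tight Bounds for Randomized Lattice Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy space of a stochastic shortest path (SSP) problem can be explained by listing the minimal sets of user-provided properties that cannot hold together. These sets are found by exploring the lattice of property subsets, with one planner call per tested subset. Suppose there are $n$ properties, and $m$ subsets that are inclusion-minimal unsolvable or inclusion-maximal solvable. Any method that uses the planner as a black box needs $m$ calls, and the standard methods make $O(nm)$. We determine the optimal overhead of randomized methods up to polylogarithmic factors. There is an algorithm that is always correct and makes $m\sqrt n\,\log^{O(1)}n$ calls in expectation on every instance. Conversely, every black-box algorithm makes $\Omega(m\sqrt n/\log n)$ expected calls on some instance. The bounds apply to any monotone predicate, so they also give the randomized competitive ratio of learning monotone Boolean functions. The upper bound counts planner calls only: we do not show that the calls can be chosen efficiently.

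## 1 Introduction

A user who is handed a policy usually wants to know what the alternatives were. Eifler et al. (2020) answer this in classical planning by reporting which plan properties exclude each other. Steinmetz et al. (2024) carry the idea over to SSPs. There, deciding whether one set of properties is solvable is already NEXP-complete. Their lattice-exploration algorithm solves this problem for a sequence of subsets, and leaves the choice of the sequence open. This raises the question of how many planner calls an explanation needs.

Every minimal unsolvable and every maximal solvable subset has to be tested. The issue is the *overhead*: the number of calls made per such subset. Gainanov (1984) achieves overhead $n+1$. Linear overhead is also the guarantee of Dualize and Advance in data mining (Gunopulos et al. 1997), and of MARCO (Liffiton et al. 2016), which Steinmetz et al. use. Janota and Marques-Silva (2016) study the same cost measure for general monotone predicates, and Bendík, Černá, and Beneš (2018) reduce the number of calls in practice. The closest earlier work is that of Kurz (2014), who formulates the overhead as a competitive ratio. He proves a lower bound of $(1-o(1))\log_2 n$ for deterministic algorithms, which leaves an exponential gap.

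We show that the optimal randomized overhead is $\sqrt n$, up to polylogarithmic factors. The lower bound is a coding argument. For the upper bound, we consider an arbitrary probabilistic belief about the instance and show that some batch of tests makes progress at rate about $1/\sqrt n$. If no simple test does so, then part of the lattice behaves like two adjacent layers of a hypercube. We sweep through this part in an order in which earlier answers make most later tests unnecessary. Whenever the sweep saves too little, it reveals enough about the untested part to pay for itself.

The proof draws on majority prediction (Littlestone 1988), the minimax principle (Yao 1977), random hitting sets (Haussler and Welzl 1987), and the short-certificate argument of Fredman and Khachiyan (1996). The analysis of the sweep is inspired by the Stein–Chen method (Chen 1975) and by decorrelation through random observations (Montanari 2008).

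## 2 Background

### 2.1 Policy-Space Explanations

A **policy property** bounds a reachability probability from below or an expected cost from above. A set of properties is **solvable** if some proper deterministic policy satisfies all of them (Steinmetz et al. 2024).

Let $\Omega$ be the user's properties, and $\Phi\subseteq\Omega$ those the user enforces. Identify $\Omega\setminus\Phi$ with $[n]=\{1,\dots,n\}$. For $x\subseteq[n]$, let $f(x)=1$ if $\Phi\cup x$ is unsolvable, and $f(x)=0$ otherwise. We call $x$ unsolvable or solvable accordingly. The function $f$ is monotone.

A **MUS** is an inclusion-minimal unsolvable set, and an **MSS** is an inclusion-maximal solvable set. Together they form the **border** of $f$, whose size is $m=m(f)$. If no property is a relaxation of another, the MUSes are exactly the $\Phi$-explanation. Otherwise the explanation can be read off from $f$ without further planner calls, but $m$ still counts the border under inclusion.

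### 2.2 Notation

We write $x+i$ and $x-i$ for adding and removing an element, and $[a,b]=\{x\mid a\subseteq x\subseteq b\}$. The **dimension** of $[a,b]$ is $|b|-|a|$.

A **test** evaluates $f$ on one set. For unsolvable $x$, $\mathit{shrink}(x)$ is the MUS obtained by trying to delete the elements of $x$ in a fixed order. For solvable $x$, the MSS $\mathit{grow}(x)$ is defined likewise. Each takes at most $n$ tests.

Replacing $f(x)$ by $1-f([n]\setminus x)$ exchanges MUSes and MSSes. Every definition and lemma below therefore has a **dual**, which we use freely.

Throughout, $n$ is sufficiently large. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln n$ with absolute exponents.

## 3 The Overhead of Lattice Exploration

**Definition 1** (Overhead). An **exploration algorithm** accesses $f$ only through tests, may use randomness, and always outputs all MUSes. It has **overhead** $K$ if, for every monotone $f$ on $[n]$, it makes at most $K\,m(f)$ tests in expectation.

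The MUSes determine $f$, and changing $f$ on a single border set preserves monotonicity. So the whole border must be tested, and $K\ge1$ (Kurz 2014). Much more is needed.

**Theorem 1.** *Every exploration algorithm has overhead $\Omega(\sqrt n/\log n)$. The hard instances arise from one-step planning tasks with reachability properties.*

*Proof.* Let $n=2r-1$; for even $n$, add a property that always holds. There are $N=\binom nr$ sets of size $r$, and equally many of size $r-1$. Put $\Lambda=\ln r$ and define $\alpha$ by $r(1-\alpha)^{r-1}=\Lambda$. Then
$$\Lambda-\tfrac32\ln\Lambda\le\alpha r\le\Lambda .$$
Let $A$ contain each $(r-1)$-set independently with probability $\alpha$. Set $f_A(x)=1$ iff $|x|>r$ or $x$ contains a member of $A$.

To realize $f_A$, take one Boolean variable per property, and let the property require its variable with probability 1. For each solvable $x$, include an action that sets exactly the variables of $x$, reaches the goal, and disables all actions.

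Let $B$ be the family of solvable $r$-sets. Then $\mathbb E(|A|+|B|)\le N\beta$, where $\beta=\alpha+\Lambda/r$. The border consists of $A$, $B$, and three further kinds of sets:

- An $(r-1)$-set is an MSS only if each of its $r$ supersets of size $r$ contains another member of $A$. These events are independent, so the probability is at most $(1-\Lambda/r)^r\le1/r$.
- An $(r+1)$-set is a MUS with probability $(1-\alpha)^{r(r+1)/2}\le1/r$.
- An $(r-2)$-set is an MSS with probability $\alpha^{r+1}\le1/r$.

Hence $\mathbb E\,m(f_A)\le4N\beta$.

Fix the algorithm's random choices and assume that it never repeats a test. For each of its $Q$ tests, record whether the answer differs from the rule "$x$ is unsolvable iff $|x|\ge r$". This happens $U\le|A|+|B|$ times. The records form a prefix-free code for $A$, so $\sum_A\eta^U(1-\eta)^{Q-U}\le1$ for every $\eta\in(0,\frac12]$. The entropy of $A$ is at least $N\alpha\ln(1/\alpha)$, and Gibbs' inequality gives
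$$N\alpha\ln(1/\alpha)\le N\beta\ln(1/\eta)+2\eta\,\mathbb EQ .$$
Choose $\eta=e\,\alpha^{\alpha/\beta}$. Since $\alpha/\beta\ge\frac12-\frac{\ln\Lambda}{2\Lambda}$ and $\alpha\ge1/r$, we have $\eta\le e\Lambda/\sqrt r$. It follows that
$$\mathbb EQ\ge\frac{N\beta}{2\eta}\ge\frac{\sqrt r}{8e\Lambda}\,\mathbb E\,m(f_A).$$
Averaging over the algorithm's random choices proves the claim. ∎

The rest of the paper shows that this bound is nearly tight.

**Theorem 2.** *There is a randomized exploration algorithm with overhead $\sqrt n\,\log^{O(1)}n$.*

## 4 Lattice Exploration as Inference

### 4.1 Supported Tests

A set that contains many different MUSes can usually be recognized as unsolvable from a small stock of known MUSes. We build this saving into the cost model.

**Definition 2** (Supported test). A **supported test** is a test of $x$ together with a list $y_1,\dots,y_L$ of subsets of $x$, where $1\le L\le n$. An entry $y_i$ is **good** if it is unsolvable and $\mathit{shrink}(y_i)$ is contained in at most $L/\sqrt n$ entries. The list is **intact** if at least half of its entries are good, and **broken** otherwise. Lists of supersets are treated dually.

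A supported test returns only $f(x)$. Its **price** is $n^{-2}$ if its list is intact. All other tests have price 1. A **strategy** is a finite adaptive sequence of ordinary and supported tests.

**Lemma 1.** *Any strategy can be simulated without error by ordinary tests. If its price on $f$ is $P$, the simulation makes $O(P+m\sqrt n\log n)$ tests in expectation.*

*Proof.* We treat lists of subsets. Keep a stock of MUSes. If one of them lies in $x$, answer for free. Otherwise call the test a *miss* and test $x$. On a miss, with probability $1/n$, also test a uniformly random entry; if it is unsolvable, shrink it and stock the result. A miss costs at most three tests in expectation. Misses with broken lists are covered by their price.

Fix $f$ and the strategy's random choices. The sequence of supported tests is then fixed. At a miss with an intact list, *credit* each MUS $T$ with the probability that it is stocked through a good entry. Each credit is at most $n^{-3/2}$, and the credits of the miss sum to at least $1/(2n)$.

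Consider a fixed test of $x$. Let $S$ be the credit accumulated so far by the MUSes inside $x$. The product of $e^S$ and the indicator that none of them is stocked is a supermartingale. So this test is a miss with $S\ge2\ln n$ with probability at most $n^{-2}$, which its price covers.

At any other miss with an intact list, fewer than $\sqrt n/4$ MUSes inside $x$ have accumulated credit $\eta=8\ln n/\sqrt n$ or more. They receive at most $1/(4n)$ of the new credit. Hence the sum over all MUSes of $\min(\text{accumulated credit},2\eta)$ grows by at least $1/(4n)$. This sum never exceeds $2\eta m$, so there are at most $64m\sqrt n\ln n$ such misses. ∎

### 4.2 Measuring Progress

A **belief** is a probability distribution over monotone functions. Observations update it by conditioning. Write $p(x)=\Pr[f(x)=1]$ and $q(x)=1-p(x)$. The set $x$ is **open** if both are positive.

Each set gives two **candidates**, one for being a MUS and one for being an MSS. The **mass** $\nu(z)$ of a candidate is the probability that it is correct. Put
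$$s(t)=1+\ln(1/t),\qquad\chi(t)=t\ln s(t),\qquad\chi(0)=0 .$$
The **potential** of a belief is $H+V+M$, where

- $H$ is its entropy in nats;
- $V=\sum_z\chi(\nu(z))$, summed over all candidates;
- $M$ is the expected number of open border sets.

The **gain** of a strategy is the expected decrease of the potential.

We have $-\chi''(t)\ge1/(t\,s(t))$, so $\chi$ is concave. Thus no observation increases $H$, $V$ or $M$ in expectation. If $\nu'$ denotes the updated masses, the expected decrease of $V$ is the sum over all candidates with $\nu>0$ of $\mathbb E\,\mathcal D(\nu',\nu)$, where
$$\mathcal D(\nu',\nu)=\chi(\nu)+\chi'(\nu)(\nu'-\nu)-\chi(\nu')\ \ge\ \frac{(\nu'-\nu)^2}{2(\nu+\nu')\,s(\nu)} .\tag{1}$$
The inequality follows from Taylor's theorem, because $t\,s(t)$ is increasing on $(0,1]$.

We call $\mathcal D(0,\nu)=\nu/s(\nu)$ the **value** of a candidate. Finding $x$ solvable **refutes** all MUS candidates inside $x$, and dually. So *the expected decrease of $V$ is at least the expected total value of the refuted candidates.*

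Among $N$ candidates, those of mass below $1/(8N)$ have total mass at most $1/8$. Therefore
$$N\text{ candidates of total mass }\alpha\ge\tfrac14\text{ have total value }\Omega\big(\alpha/\ln(8N)\big).\tag{2}$$

**Lemma 2.** *Every belief has potential $O(\log^2n)\cdot\mathbb E\,m(f)$.*

*Proof.* Clearly $M\le\mathbb E\,m$. There are $2^{n+1}$ candidates, of total mass $\mathbb E\,m\ge1$, so Jensen's inequality gives $V\le\ln(n+2)\,\mathbb E\,m$.

Let $M'$ be the total mass of the candidates with $\nu<1$. We prove
$$H\le V+O(\log^2n)\,M'+1$$
by induction on the size of the belief's support. If $\min(p(x),q(x))<4^{-n}$ for all $x$, then $H\le1$ by subadditivity.

Otherwise there are a MUS candidate $T$ and an MSS candidate $F$ with $T\subseteq F$, both of mass at least $8^{-n}$. They exclude each other, so both masses are below 1. Choose such a pair maximizing $\nu(T)\nu(F)\,n^{|F|-|T|}$.

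Revealing whether $T$ is a MUS has entropy at most $\nu(T)s(\nu(T))$. By the chain rule, it suffices to show that this observation, or the corresponding one for $F$, lowers the right-hand side by at least its entropy in expectation.

If the MSS candidates containing $T$ have mass at least $n^3$, they have value $\Omega(n^2)\ge s(\nu(T))$ by (2). They are refuted with probability $\nu(T)$, and we are done. The same applies to the MUS candidates inside $F$. So assume that both masses are below $n^3$.

A uniformly random set in $[T,F]$ contains a MUS or lies in an MSS. Hence
$$\sum_{T'\subseteq F}\nu(T')\,2^{-|T'\setminus T|}+\sum_{F'\supseteq T}\nu(F')\,2^{-|F\setminus F'|}\ge1,$$
where $T'$ ranges over MUS candidates and $F'$ over MSS candidates. By duality, assume that the first sum is at least $1/2$. Then the candidates $T'\subseteq F$ with $|T'\setminus T|\le4\log_2n$ and $\nu(T')\ge8^{-n}$ have mass at least $1/4$. By maximality, each satisfies
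$$\nu(T')\le\nu(T)\,n^{|T'\setminus T|-|T\setminus T'|}.$$
Summing gives $\frac14\le\nu(T)\,(1+1/n)^n\,(n+1)^{8\log_2n}$. So $s(\nu(T))=O(\log^2n)$. Revealing whether $T$ is a MUS lowers $M'$ by at least $\nu(T)$ in expectation, as required. ∎

### 4.3 Reduction to a Single Batch of Tests

Put
$$\varepsilon=\ln^{-\kappa}n,\qquad\delta=\varepsilon/\sqrt n,$$
where $\kappa$ is a large constant. The exponents hidden in $\tilde O$ and $\tilde\Omega$ will not depend on $\kappa$. We can therefore make each quantity $\tilde O(\varepsilon)$ below as small as we need.

**Definition 3** (Stuck belief). A belief is **stuck** if some set is open and every strategy has gain at most $\delta$ times its expected price.

By averaging, this inequality also holds for randomized strategies.

**Theorem 3.** *For a sufficiently large constant $\kappa$ and all sufficiently large $n$, no belief is stuck.*

*Proof of Theorem 2 from Theorem 3.* Start from any belief with full support. While some set is open, run a deterministic strategy whose gain exceeds $\delta$ times its expected price. Positive gain implies that every outcome shrinks the support, so the process identifies $f$. By Lemma 2, its expected price is at most $K\,\mathbb E\,m(f)$, with $K=O(\delta^{-1}\log^2n)$.

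There are finitely many strategies that identify $f$ without testing any set twice. By continuity, the bound therefore extends to all beliefs. Apply the minimax theorem to the payoff $\text{price}-K\,m(f)$. This gives a distribution over these strategies whose expected price is at most $K\,m(f)$ for every $f$. Lemma 1 turns it into an exploration algorithm. ∎

## 5 The Structure of Stuck Beliefs

For the proof of Theorem 3, fix a stuck belief. All notions defined from here on refer to this belief, even after further tests have been made.

### 5.1 Floors and Roofs

Testing $x$ lowers $H$ by at least $\min(p(x),q(x))$, so this minimum is at most $\delta$. Call $x$ **high** if $q(x)\le\delta$, and **low** if $p(x)\le\delta$. Every set is one or the other. A high set that is solvable, or a low set that is unsolvable, is a **surprise**.

Testing an open set lowers $M$ by at least the probability that the set is in the border. This probability is therefore at most $\delta$. An unsolvable set that is not a MUS has an unsolvable subset with one element fewer. Hence
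$$\sum_{i\in a}p(a-i)\ge1-2\delta\qquad\text{for every open high set }a.\tag{3}$$

Call $a$ a **floor** if $p(a)>0$ and the MSS candidates containing $a$ have mass at most $n^{12}$. Dually, $b$ is a **roof** if $q(b)>0$ and the MUS candidates inside $b$ have mass at most $n^{12}$. Supersets of floors are floors, and subsets of roofs are roofs.

Testing and shrinking a set $y$ costs at most $n+1$. If the result is not a floor, it refutes value $\Omega(n^{11})$ by (2). Hence
$$\Pr[\,y\text{ is unsolvable and }\mathit{shrink}(y)\text{ is not a floor}\,]\le n^{-10}.\tag{4}$$
In particular, every $y$ with $p(y)>n^{-10}$ is a floor.

A high set $b$ is **heavy** if it has a **witness list**: high subsets $y_1,\dots,y_L$, with $1\le L\le n$, such that no floor lies in more than $L/\sqrt n$ of them. Heavy low sets are defined dually. By (4) and Markov's inequality, a witness list is broken with probability at most $3\delta$. The supported test of $b$ thus has expected price at most $4\delta$, and
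$$q(b)\le4\delta^2\qquad\text{for every heavy high set }b.\tag{5}$$

Let $w=\lceil26\log_2n\rceil$.

**Lemma 3.** *Let $a\subseteq b$, where $a$ is a floor and $b$ is a roof. There is $K\subseteq b\setminus a$ with $|K|\le w$ such that $a\cup K$ is high or $b\setminus K$ is low.*

*Proof.* For uniformly random $x\in[a,b]$, consider the MUS candidates $T\subseteq x$ with $|T\setminus a|>w/2$ and the MSS candidates $F\supseteq x$ with $|b\setminus F|>w/2$. Their expected total mass is at most $2n^{12}2^{-w/2}<1/4$. Fix an $x$ for which it is below $1/4$. By duality, assume that $x$ is high.

Let $v$ be a minimal high set in $[a,x]$, and $K=v\setminus a$. With probability at least $1/2$, some MUS inside $v$ has at most $w/2$ elements in $K$. Each $v-i$ with $i\in K$ is low, so
$$\tfrac12(|K|-w/2)\le\sum_{i\in K}p(v-i)\le\delta|K| .$$
This gives $|K|\le w$. ∎

### 5.2 Nodes

**Definition 4** (Node). An interval $[a,b]$ is an **upper node** if $a$ is high and $b$ is a roof that is not heavy. Its **near corner** is $a$ and its **far corner** is $b$. Dually, $[a,b]$ is a **lower node** if $b$ is low and $a$ is a floor that is not heavy; then $b$ is the near corner and $a$ is the far corner. A node $C$ is a **hit** if its far corner is a surprise. We write $q_C$ for the probability of this event.

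All sets in a node are open. Let $d$ be the largest dimension of a node. Let $D$ be the largest dimension of any interval from a floor to a roof.

**Lemma 4.** *Nodes exist, and $d\ge D-50w$.*

*Proof.* Take an open set, high by duality, and a minimal high subset $v$ of it. By (3), some low set $v-i$ has $p(v-i)\ge1/(2n)$. This set is both a floor and a roof, so $D$ is defined.

Let $[a,b]$ attain $D$. By Lemma 3 and duality, assume that $b$ contains a high set with at most $w$ elements outside $a$. Let $\mathcal T$ consist of the floors $T\subseteq b$ with $|T\setminus a|\le41w$, viewed as MUS candidates. Each has $|T|\ge|a|$, so it misses at most $41w$ elements of $a$.

For $j=0,\dots,40$, we try to construct $I_j\subseteq a$ with $|I_j|=j$, and a minimal high set $v_j\subseteq b\setminus I_j$ with $|v_j\setminus a|\le(j+1)w$. This is possible for $j=0$. Let $\rho_j$ be the mass of the members of $\mathcal T$ disjoint from $I_j$. Applying (4) to $v_j$ gives $\rho_j\ge1/2$.

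Let $j<40$. The set $v_j$ is open, and every $v_j-i$ is low. By (3), at least $1/(2\delta)$ elements $i\in v_j\cap a$ have $p(v_j-i)\ge1/(4n)$. Indeed, the other elements contribute at most $1/4+41w\delta$ to the sum. By averaging, we can choose such an $i$ so that $I_{j+1}=I_j+i$ satisfies
$$\rho_{j+1}\le82w\delta\,\rho_j\le n^{-1/3}\rho_j .$$
By (4) and (5), $u=v_j-i$ is a floor that is not heavy.

Apply Lemma 3 to $[u,b\setminus I_{j+1}]$. Its second alternative gives a lower node of dimension at least $D-(j+1)-(j+2)w\ge D-50w$. Its first alternative gives $v_{j+1}$. The first cannot occur 40 times, since then $\rho_{40}\le n^{12-40/3}<1/2$. ∎

Lemma 4 confines the border sets that matter to small neighborhoods. To state this, let $\ell(u,x)$, for $u\subseteq x$ with $x$ high, be the least number of elements of $x$ that must be added to $u$ to obtain a high set.

**Lemma 5.** *Let $b$ be a roof and $a\subseteq b$, with $|b|-|a|\ge d$. Let $I\subseteq a$. For $i\in I$, let $y_i\subseteq b-i$ be high with $|y_i\setminus a|\le\ell$. Then every floor inside some $y_i$ differs from $a$ in at most $2\ell+50w$ elements. If $|I|\ge\sqrt n\,(\ell+50w)$, the $y_i$ form a witness list for $b$.*

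*Proof.* Such a floor $T$ has $|T\setminus a|\le\ell$ and $|T|\ge|b|-D\ge|a|-50w$. So $|a\setminus T|\le\ell+50w$. Moreover, $T\subseteq y_i$ requires $i\in a\setminus T$. ∎

**Lemma 6.** *Let $u$ be a floor and $x\supseteq u$ a high roof, with $|x|-|u|\ge d$ and $\ell=\ell(u,x)>2w$. There is a list of at least $\ell/(2w)$ and at most $n$ low sets in $[u,x]$, called the **comb** of $[u,x]$, with the following properties. Call the comb **intact** if $x$ is unsolvable and at least half of the listed sets are solvable and grow to roofs, and **broken** otherwise.*

*(a) The comb is intact with probability at least $1/2$.*

*(b) Under any belief for which (a) holds, the MSS candidates that contain $u$ and differ from $x$ in at most $52w$ elements have value $\tilde\Omega(\ell)$.*

*Proof.* We choose disjoint sets $K_1,K_2,\dots\subseteq x\setminus u$, each of size at most $w$, such that each $x\setminus K_j$ is low. As long as $jw<\ell$, Lemma 3 applied to $[u\cup K_1\cup\dots\cup K_{j-1},\,x]$ supplies $K_j$, since its first alternative would contradict the definition of $\ell$. This yields $L\ge\ell/(2w)$ sets $x\setminus K_j$, which form the comb. Part (a) follows from the dual of (4) and Markov's inequality.

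Any two listed sets have union $x$. So if $x$ is unsolvable, they cannot grow to the same MSS. A roof containing $x\setminus K_j$ has size at most $|u|+D\le|x|+50w$, and thus differs from $x$ in at most $52w$ elements. The candidates in (b) therefore have mass at least $L/4$. There are at most $(n+1)^{52w}$ of them, so (2) applies. ∎

### 5.3 Directions

Fix a node $[a_0,b_0]$ of dimension $d$, and let $\Gamma=b_0\setminus a_0$. Let $\mathcal N$ be the set of all nodes $[a,b]$ with $b\setminus a=\Gamma$. We describe the upper nodes of $\mathcal N$; lower nodes are dual.

Let $C=[a,b]$ be an upper node of $\mathcal N$. For $i\in a$, put $u_i=a-i$. This set is low, as otherwise $[u_i,b]$ would be a larger node. We classify the **direction** $i$ by the first case that applies:

- It is **void** if $u_i$ is not a floor.
- It is **special** if $b-i$ is high. We then put $\ell_i=\ell(u_i,b-i)\ge1$.
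- It is **heavy** if $u_i$ is heavy.
- Otherwise it is **regular**. Then $[u_i,b-i]$ is a lower node of $\mathcal N$, called a **neighbor** of $C$.

If a neighbor of $C$ is a hit, then $C$ is not.

**Lemma 7.** *The special directions satisfy $\sum1/\ell_i=\tilde O(\sqrt n)$. The sum of $p(u_i)$ is $\tilde O(\varepsilon)$ over the non-regular directions, and at least $1/2$ over the regular ones.*

*Proof.* Since $b$ is not heavy, Lemma 5 shows that fewer than $\sqrt n\,(\ell+50w)$ special directions have $\ell_i\le\ell$. Summing over powers of two $\ell$ proves the first claim.

A special direction has $p(u_i)=\tilde O(\delta/\ell_i)$. For $\ell_i\le2w$, this holds because $u_i$ is low. Otherwise, Lemma 6 shows that testing $u_i$ gains $p(u_i)\,\tilde\Omega(\ell_i)$, which must be at most $\delta$.

So special directions contribute $\tilde O(\delta\sqrt n)=\tilde O(\varepsilon)$. Heavy directions contribute at most $4\varepsilon^2$ by (5), and void ones at most $n^{-9}$. The last claim follows from (3). ∎

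### 5.4 Recognizing Border Sets

The far corner of a hit is usually a border set, and this can be checked at a price well below $n$.

**Lemma 8.** *Let $C=[a,b]$ be an upper node of $\mathcal N$.*

*(a) The probability that $b$ is solvable but not an MSS is $\tilde O(\varepsilon)(q_C+1/n)$.*

*(b) There is a **recognition** procedure, run only when $b$ is solvable, that decides whether $b$ is an MSS. Its unconditional expected price is $\tilde O(\sqrt n)(q_C+1/n)$, and its unconditional error probability is at most $n^{-9}$.*

*Proof.* We must examine the sets $b+j$ for $j\notin b$. Ignore those that are not roofs. By the dual of (4), they are all unsolvable except with probability $n^{-9}$.

*Witness lists.* For each remaining $j$ and each regular $i$, the set $b+j-i$ is high. Otherwise $[u_i,b+j-i]$ would be a node of dimension $d+1$. Let $\ell_{ij}=\ell(u_i+j,\,b+j-i)$, and let $y_{ij}$ be a high set attaining it.

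Fix $i$, and apply Lemma 6 to each interval $[u_i+j,\,b+j-i]$ with $\ell_{ij}>2w$. Every candidate counted there contains $u_i+j$ and has $O(w)$ elements outside $b$. It is thus counted for $O(w)$ values of $j$. Considering the gain of testing $u_i$, we obtain
$$p(u_i)\sum_{j:\ \ell_{ij}>2w}\ell_{ij}=\tilde O(\delta).\tag{6}$$

Now fix $j$. Group the regular directions according to which of the ranges $[0,2w],(2w,4w],(4w,8w],\dots$ contains $\ell_{ij}$. By Lemma 7, one group $I_j$ has $\sum_{i\in I_j}p(u_i)=\Omega(1/\log n)$. Let $r_j$ be the upper end of its range. Call $j$ *short* if $r_j=2w$, and *long* otherwise.

Every $i\in I_j$ has $p(u_i)=\tilde O(\delta/r_j)$, by (6) if $j$ is long and because $u_i$ is low if $j$ is short. So $|I_j|=\tilde\Omega(r_j\sqrt n/\varepsilon)$. By Lemma 5, $(y_{ij})_{i\in I_j}$ is a witness list for $b+j$; call it list $j$. Summing (6) over $i$ also gives
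$$\sum_{j\text{ long}}r_j=\tilde O(n\delta).\tag{7}$$

With probability at least $1/2$, the set $y_{ij}$ shrinks to a floor while $b-i$ is solvable. That floor must contain $j$. By Lemma 5 and (2), the floors inside $y_{ij}$ that contain $j$ therefore have value $\tilde\Omega(1/r_j)$ as MUS candidates. Let $\beta_j$ be the fraction of solvable entries in list $j$.

*Long elements.* Test a random entry of list $j$. If it is solvable, test $\lfloor\sqrt n\rfloor$ further random entries. The expected price is at most 2. Each floor lies in at most a $1/\sqrt n$ fraction of the entries. So a floor for which the solvable entries containing it make up a fraction $t$ of the list is refuted in the second stage with probability $\Omega(t\sqrt n)$. The gain is thus $\tilde\Omega(\sqrt n/r_j)\,\mathbb E\beta_j^2$, whence
$$\mathbb E\beta_j^2=\tilde O(\delta r_j/\sqrt n).$$
List $j$ is broken with probability at most $16\,\mathbb E\beta_j^2+4n^{-10}$. The supported test of $b+j$ then shows
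$$q(b+j)\le\tilde O(\delta^2r_j/\sqrt n)+2\delta n^{-2}.$$
By (7), these probabilities sum to $\tilde O(\varepsilon/n)$.

*Short elements.* Test $b$. If it is solvable, then for every short $j$ test both $b+j$ and one random entry of list $j$. The expected price is at most $1+2nq_C$. Among the floors that contain $j$ and lie in an entry of list $j$, a solvable entry refutes value $\tilde\Omega(1)$, and a solvable $b+j$ refutes value $\tilde\Omega(\sqrt n)$. Each floor is counted for at most $2w+1$ values of $j$. Hence
$$\sum_{j\text{ short}}\Big(\sqrt n\,q(b+j)+\mathbb E\big[\beta_j\,\mathbf 1_{f(b)=0}\big]\Big)=\tilde O(n\delta)\,(q_C+1/n).\tag{8}$$
Together with the bound for long elements, this proves (a).

For (b), test $b+j$ directly for long $j$, and with the support of list $j$ for short $j$. There are $\tilde O(n\delta)$ long elements by (7). The probability that $b$ is solvable and list $j$ is broken is at most $2\,\mathbb E[\beta_j\mathbf 1_{f(b)=0}]+2n^{-10}$. So (8) bounds the price of the supported tests. ∎

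### 5.5 Screening the Non-Regular Directions

Non-regular directions are unlikely at first, but observations may make them likely. We need a cheap way to notice this. Put $\gamma=\ln^{-2}n$.

**Lemma 9.** *Let $C=[a,b]$ be an upper node of $\mathcal N$. There is an event $Z_C$, depending only on $f$, with $\Pr[Z_C]\le1/4$. It occurs whenever $a$ is solvable or $u_i$ is unsolvable for some non-regular $i$.*

*There is also a **screening** procedure that either passes or correctly reports $Z_C$. If it is run exactly when some previously observed event $A$ occurs, then:*

*(a) the probability that it is run and passes although $Z_C$ holds is at most $\gamma\Pr[A]+n^{-9}$;*

*(b) its expected price is $\tilde O(\sqrt n)\,(\Pr[A]+G+1/n)$, where $G$ is the expected decrease of $V$ during the procedure.*

*Proof.* Each heavy direction has a witness list. Each special direction with $\ell_i>2w$ has the comb of $[u_i,b-i]$. Let $B$ be the number of these lists and combs that are broken.

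We first choose a set of *probes*. Select each of these directions independently with probability $20\ln n/\sqrt n$. From each selected direction take one random entry of its list or comb, and also take $b-i$ if it is special.

By the dual of (4), except with probability $n^{-8}$, every solvable entry grows to a roof. In that case, a selected broken direction contributes a surprising probe with probability at least $1/2$. So the probability that $B>\sqrt n$ and no probe is a surprise is $O(n^{-8})$. By Markov's inequality, we can fix $O(\sqrt n\log n)$ probes for which this bound still holds.

Let $Z_C$ be the event that $a$, a probe, or some non-regular $u_i$ is a surprise. By Lemma 7, $\Pr[Z_C]=\tilde O(\varepsilon)\le1/4$.

The procedure makes the following tests, stops and reports $Z_C$ at the first surprise, and otherwise passes.

1. Test $a$ and the probes.
2. For each heavy direction, make the supported test of $u_i$.
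3. Test $u_i$ for each special direction with $\ell_i\le2w$.
4. Go through the other special directions. Test $u_i$ iff its current conditional probability of being unsolvable is at least
$$\eta_i=\gamma\Big/\Big(\ell_i\sum_{j\text{ special}}1/\ell_j\Big)=\tilde\Omega\big(1/(\ell_i\sqrt n)\big).$$

Since $\sum\eta_i\le\gamma$ and void directions contribute at most $n^{-9}$, part (a) holds.

Steps 1 and 3 make $\tilde O(\sqrt n)$ tests, by Lemma 7. Let $A'$ be the event that step 2 is reached. Then
$$\mathbb E[B\,\mathbf 1_{A'}]\le\sqrt n\,\Pr[A]+O(n^{-7}).$$
This bounds the expected price of step 2, up to $1/n$.

In step 4, consider the tests made while the comb is broken with conditional probability above $1/2$. Their expected number is at most $2\,\mathbb E[B\,\mathbf 1_{A'}]$. By Lemma 6(b), applied to the current belief, each other test lowers $V$ by $\eta_i\,\tilde\Omega(\ell_i)=\tilde\Omega(1/\sqrt n)$ in expectation. This proves (b). ∎

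## 6 Making Progress by Sweeping

### 6.1 Comparison with a Poisson Distribution

Let $C=[a,b]$ be an upper node of $\mathcal N$. Let $R$ be its set of regular directions, and $\nu_i$ the probability that $u_i$ is a MUS. Note that $\nu_i\le\delta$. If $\sum_{i\in R}\nu_i>2\ln n$, we **truncate** $R$ to a subset for which the sum lies in $[2\ln n,\,2\ln n+\delta]$. In either case put $\lambda=\sum_{i\in R}\nu_i$.

Let $X$ count the $i\in R$ for which $u_i$ is a MUS. Let $Y$ count those for which $u_i$ is unsolvable but not a MUS. Define
$$h(t)=\mathbb E\,(1-t)^X,\qquad k(t)=\mathbb E\big[\mathbf 1_{\neg Z_C}\,\gamma^Y(1-t)^X\big].$$
Then $k\le h$ and $h(0)=1$. The dual of Lemma 8(a) gives $p(u_i)\le2\nu_i+1/n$, and then $\Pr[Y>0]=\tilde O(\varepsilon)$. So $k(0)\ge1/2$.

If $X$ were Poisson and independent of $Y$ and $Z_C$, both functions would decay at rate exactly $\lambda$. Let $t_C$ be the least $t\in[0,1-\gamma]$ at which
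$$-h'(t)\le(\lambda-1)h(t)\qquad\text{or}\qquad-k'(t)\ge(\lambda+1)k(t).$$
We say that $C$ has a **deficit** if the first inequality holds at $t_C$, and an **excess** otherwise. If there is no such $t$, then $C$ is **balanced** and $t_C=1-\gamma$. Integrating up to $t_C$ gives
$$\tfrac16e^{-\lambda t}\le k(t)\le h(t)\le3e^{-\lambda t}\qquad(0\le t\le t_C).\tag{9}$$
Put $g_C=e^{-\lambda t_C}\ge n^{-3}$. The sweep will test the corners of $C$ with probability $O(\sqrt{g_C})$, and gain $\tilde\Omega(g_C)$ on its account. This is the source of the square root.

### 6.2 The Sweep

Give each element $i\notin\Gamma$ a uniform label $\theta_i\in[0,1]$ and a uniform sign $\sigma_i\in\{-1,1\}$, all independent. Let $O=\{i\mid\theta_i>1-\gamma\}$. Partition $\mathcal N$ into **cells** according to $a\cap O$. A neighbor in direction $i$ lies in the same cell iff $i\notin O$.

For an upper node $C$, define two events:

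- $E_C$: no $i\in R$ with $\theta_i\le t_C$ has $u_i$ a MUS.
- $A_C$: $E_C$ holds, and every unsolvable $u_i$ with $i\in R\setminus O$ is a MUS.

Both concern only neighbors in the cell of $C$.

---

**Algorithm 1:** Sweep of one cell.

1. Process the nodes $C=[a,b]$ of the cell in increasing order of $\sum_{i\in a}\sigma_i$, breaking ties arbitrarily.
   - If a neighbor of $C$ processed earlier is a hit, skip $C$.
   - Otherwise test both corners of $C$. If $C$ is a hit, run recognition (Lemma 8).
2. For each node $C$ of the cell that has an excess, run screening (Lemma 9) if $A_C$ holds according to the results of step 1.

---

Step 1 finds all hits in the cell. It determines $E_C$ and $A_C$ correctly, except with probability $n^{-8}$.

We regard the sweep of each cell as a separate strategy, started from the stuck belief. Let $\mathit{Price}$ and $\mathit{Gain}$ be the expected price and the gain, summed over all cells and averaged over labels and signs.

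**Lemma 10.** *$\sum_{C\in\mathcal N}(q_C+1/n)=O(\mathit{Gain})$.*

*Proof.* By Lemma 7, the hit probabilities of the neighbors of any node sum to at least $1/2$. Each node is a neighbor of at most $n$ nodes. So $|\mathcal N|/n\le2\sum q_C$.

By Lemma 8(a), the expected number of hits whose far corner is a border set is then at least $\frac12\sum q_C$. These corners are distinct and open, and the sweeps test them. Each lowers $M$ by one. ∎

**Lemma 11.** *$\sum_{C\in\mathcal N}g_C=\tilde O(\mathit{Gain})$.*

*Proof.* We treat upper nodes. Below, $h$, $k$ and their derivatives are evaluated at $t_C$.

*Balanced nodes.* If $R$ was truncated, then $g_C\le1/n$, and Lemma 10 applies. Otherwise, $a$ is a MUS whenever $Z_C$ fails and $X=Y=0$. Split $k=\mathbb E[\mathbf 1_{\neg Z_C}\gamma^{X+Y}]$ according to whether $X=Y=0$, $Y\ge1$, or $X\ge1$. This gives
$$k\le\Pr[a\text{ is a MUS}]+\gamma h-\gamma k'\le\Pr[a\text{ is a MUS}]+\gamma h+\gamma(\lambda+1)k .$$
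By (9) and $\gamma\lambda=o(1)$, the set $a$ is a MUS with probability $\Omega(g_C)$. In that event no neighbor is a hit, so $a$ is tested and $M$ drops by one.

*Other nodes.* Let $X_O$ count the $i\in R\cap O$ for which $u_i$ is a MUS, and let $\lambda_O=\sum_{i\in R\cap O}\nu_i$. Since $\sum\nu_i^2\le\delta\lambda$, Hoeffding's inequality gives $|\lambda_O-\gamma\lambda|\le\gamma/10$, except with probability $n^{-10}$.

We find an event $S$, observed by the sweep, such that
$$\Pr[S]=O(g_C)\qquad\text{and}\qquad\big|\mathbb E[(X_O-\lambda_O)\mathbf 1_S]\big|=\Omega(\gamma g_C).\tag{10}$$
Recognition errors, void directions and the exception in Hoeffding's inequality change the quantities below by $O(n^{-7})$. This is negligible against $\gamma g_C$, and we omit it.

For a deficit, take $S=E_C$. Averaging over the labels gives $\Pr[S]=h$ and
$$\mathbb E[X_O\mathbf 1_S]=\gamma\,\mathbb E\big[X(1-t_C)^{X-1}\big]=-\gamma h'\le\gamma(\lambda-1)h .$$
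On the other hand, $\mathbb E[\lambda_O\mathbf 1_S]\ge\gamma(\lambda-\frac1{10})h$. With (9), this gives (10).

For an excess, let $S$ be the event that $A_C$ holds and screening passes. It contains $S_0=A_C\cap\neg Z_C$. Averaging over the labels gives $\Pr[S_0]=k$ and
$$\mathbb E[X_O\mathbf 1_S]\ge\mathbb E[X_O\mathbf 1_{S_0}]=-\gamma k'\ge\gamma(\lambda+1)k .$$
By Lemma 9(a), $\Pr[S]\le k+\gamma h$. So $\mathbb E[\lambda_O\mathbf 1_S]\le\gamma(\lambda+\frac1{10})(k+\gamma h)$. Again (9) gives (10).

Let $\nu_i'$ be the mass of the MUS candidate $u_i$ after the sweep. Since $S$ is observed, we may replace $X_O$ in (10) by $\sum_{i\in R\cap O}\nu_i'$. Drop the directions with $\nu_i<n^{-10}$, which changes the expectation by at most $2n^{-9}$. With sums ranging over the remaining $i\in R\cap O$, we have
$$\Delta:=\Big|\mathbb E\sum_i(\nu_i'-\nu_i)\mathbf 1_S\Big|=\Omega(\gamma g_C).$$
By the Cauchy–Schwarz inequality,
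$$\mathbb E\sum_i\frac{(\nu_i'-\nu_i)^2}{\nu_i+\nu_i'}\ \ge\ \frac{\Delta^2}{\mathbb E\sum_i(\nu_i+\nu_i')\mathbf 1_S}\ \ge\ \frac{\Delta^2}{2\lambda\Pr[S]+\Delta}\ =\ \tilde\Omega(g_C).$$
Since $s(\nu_i)=O(\log n)$, inequality (1) shows that these candidates contribute $\tilde\Omega(g_C)$ to the decrease of $V$.

Finally, no candidate is counted twice within a cell. All nodes of the cell have the same $a\cap O$. So the set $u_i=a-i$, with $i\in O$, determines $i$ and hence $a$. The contributions of different nodes therefore add up. ∎

### 6.3 Price versus Gain

*Proof of Theorem 3.* Each neighbor of $C$ lies in the same cell and is processed earlier with probability $(1-\gamma)/2$. These events are independent of each other and of $f$. Since $h$ is non-increasing, (9) shows that step 1 tests the corners of $C$ with probability at most
$$h\big(\tfrac{1-\gamma}2\big)\le h(t_C/2)\le3\sqrt{g_C}\le3\sqrt n\,(g_C+1/n).$$
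Recognition at $C$ has expected price $\tilde O(\sqrt n)(q_C+1/n)$, by Lemma 8(b).

Screening at $C$ is run with probability $O(g_C)$. The expected decreases of $V$ during all screenings sum to at most $\mathit{Gain}$. By Lemmas 9(b), 10 and 11,
$$\mathit{Price}=\tilde O(\sqrt n)\Big(\mathit{Gain}+\sum_{C\in\mathcal N}(g_C+q_C+1/n)\Big)=\tilde O(\sqrt n)\,\mathit{Gain}.$$
The belief is stuck, so $\mathit{Gain}\le\delta\,\mathit{Price}$. Hence $\mathit{Price}\le\tilde O(\varepsilon)\,\mathit{Price}$. Since $\mathcal N$ is non-empty, $\mathit{Price}>0$. For large $\kappa$, this is a contradiction. ∎

This completes the proof of Theorem 2.

## 7 Conclusion

When the planner is used as a black box, the optimal randomized overhead of exploring the property-subset lattice lies between $\Omega(\sqrt n/\log n)$ and $\sqrt n\,\log^{O(1)}n$. The linear overhead of the standard methods is thus avoidable, but a polynomial overhead is not. Only monotonicity is used, so the bounds also hold for plan-space explanations, for black-box MUS enumeration, and for learning monotone Boolean functions from membership queries.

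Three questions are not settled here. First, our algorithm comes from a minimax argument over all monotone functions, and we give no efficient way to select its tests. Second, the lower bound covers deterministic algorithms, but the upper bound uses randomness. Third, when several properties share an objective, the border under the relaxation order can be much smaller than $m$, and our upper bound does not extend to that smaller quantity.
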